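# PAC-Bayesian Bounds on the Prediction Error of Dense Data-Dependent Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study classifiers that are linear expansions over their own training sample. Known bounds in terms of a prior over the expansion coefficients use the examples with zero coefficient as a test sample, and they say nothing when the expansion is dense.

We show that sparsity can be replaced by a symmetry of the prior. If the prior is invariant under a change of sign of any one coefficient, then a PAC-Bayesian bound holds for every kernel and every posterior. No margin, boundedness, positive definiteness or stability is assumed, and no data are held out. This answers a question of Graepel, Herbrich and Shawe-Taylor. It also shows that a Gaussian whose covariance is the second moment matrix of the training sample is a valid prior for linear classifiers in any dimension.

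The bound differs from the classical one by a factor of at most two on the empirical risk and by a logarithmic factor on the complexity term. We prove that the first factor is optimal and that the second is optimal up to an iterated logarithm.

## 1. Introduction

Sample compression (Littlestone and Warmuth, 1986) and PAC-Bayesian analysis (McAllester, 1998) both bound the prediction error of a classifier by the information needed to describe it. In the first the description is a list of training examples. In the second it refers to a prior that was fixed before the data were seen. A kernel classifier $x\mapsto\operatorname{sign}(\sum_{i=1}^m\alpha_ik(x_i,x))$ needs both kinds of description, because a prior over $\boldsymbol\alpha$ induces a distribution over classifiers that depends on the training inputs.

Graepel et al. (2005) combined the two. Let $A$ be a set of coefficient vectors that have $d$ non-zero entries and make no training error. They proved that, with probability at least $1-\delta$, the average prediction error over any such set is at most

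$$\frac{\log(1/P(A))+2\log m+\log(1/\delta)+1}{m-d},\tag{1}$$

where $P$ is the prior. They asked how to formulate and prove such bounds for dense expansions. When $d=m$ no example is left for testing, and a single classifier drawn from the prior may reveal the entire sample.

Later work has restricted the dependence on the data in various ways. Laviolette and Marchand (2007) allow general posteriors over classifiers with small compression sets. Germain et al. (2011) treat a dense expansion as a majority vote of such classifiers, which requires a bounded kernel and gives bounds in terms of the normalized margin. Balcan et al. (2008) draw the expansion points separately from the training sample. Data-dependent priors have been justified by held-out data (Ambroladze et al., 2007), by exchangeability with a ghost sample (Catoni, 2007), by differential privacy (Dziugaite and Roy, 2018) and by stability (Foster et al., 2019). Rivasplata et al. (2020) reduce the general case to an exponential moment that must then be bounded for the prior at hand. To our knowledge, none of these results gives an analogue of (1) for a standard Gaussian prior over all $m$ coefficients and a general kernel.

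In Section 4 we prove such a bound for every prior that is symmetric in the sign of each coefficient. Write $\kappa=(\mathrm{KL}(Q\|P)+2\log m+\log(1/\delta)+2)/m$. In its simplest form the result is that, for all posteriors $Q$ with $\kappa\le1$ and all $\tau\in(0,1]$,

$$\text{prediction error}\ \le\ (2+\tau)\cdot\text{empirical risk}+O\!\left(\tau^{-3}\kappa\log\frac{2e}{\kappa}\right).\tag{2}$$

The kernel is an arbitrary measurable function. In Section 5 we show that the symmetry cannot be dropped, that the factor 2 cannot be lowered, and that the logarithm cannot be removed.

The proof rests on the fact that a threshold function cannot compute the exclusive or of two bits (Minsky and Papert, 1969). We pair each training example with a ghost example, as in Steinke and Zakynthinou (2020). Each pair can then be described by two bits, such that the expansion is *linear* in these bits and membership in the training sample is their *exclusive or*. A classifier that errs on ghost examples but not on training examples would therefore compute many exclusive ors at once.

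Section 3 shows that this is costly in information. The resampling in Lemma 1 is in the spirit of Croot and Sisask (2010). Lemma 2 adapts the converse theorem for priority encoding and multilevel diversity coding (Albanese et al., 1996; Yeung and Zhang, 1999). Section 4 also uses the familiar device of removing correlations by conditioning on random coordinates (see, e.g., Raghavendra and Tan, 2012).

## 2. Learning Task and Notation

Let $\mathcal X$ be the input space and $\mathcal Z:=\mathcal X\times\{-1,+1\}$. A training sample $\boldsymbol z=(z_1,\dots,z_m)$, with $z_i=(x_i,y_i)$, is drawn IID from a measure $\mathbf P_{\mathsf Z}$. All spaces are standard Borel and all given functions are measurable. Logarithms are natural, and $\operatorname{sign}(0):=+1$.

**Definition 1 (Data-dependent classifier).** Fix a space $\Theta$ of hyperparameters, *offsets* $b_\theta:\mathcal X\to\mathbb R$ and *kernels* $k_\theta:\mathcal Z\times\mathcal X\to\mathbb R$. For $\omega=(\theta,\boldsymbol\alpha)\in\Omega:=\Theta\times\mathbb R^m$ we put

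$$f_{\omega,\boldsymbol z}(x):=b_\theta(x)+\sum_{i=1}^m\alpha_ik_\theta(z_i,x),\qquad h_{\omega,\boldsymbol z}:=\operatorname{sign}f_{\omega,\boldsymbol z}.$$

The usual kernel classifiers are the case $b=0$ with a single kernel that ignores the labels.

**Definition 2 (Sign-symmetric prior).** Let $\sigma_j:\Omega\to\Omega$ replace $\alpha_j$ by $-\alpha_j$. A probability measure $P$ on $\Omega$ is *sign-symmetric* if it is invariant under each of $\sigma_1,\dots,\sigma_m$.

Examples are products of centered Gaussian, Laplace or Student distributions, uniform distributions on centered spheres and cubes, and all mixtures of these.

**Definition 3 (Risks).** Let the *posterior* $Q$ have density $q$ with respect to a sign-symmetric prior $P$. Write $e_j(\omega):=\mathbb I[h_{\omega,\boldsymbol z}(x_j)\ne y_j]$. The *prediction error* and the *empirical risk* of $Q$ are

$$R[Q,\boldsymbol z]:=\int\mathbf P_{\mathsf Z}\big(h_{\omega,\boldsymbol z}(X)\ne Y\big)\,dQ,\qquad\hat R[Q,\boldsymbol z]:=\frac1m\sum_{j=1}^m\int e_j\,dQ,$$

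and its *reflected empirical risk* is

$$\tilde R[Q,\boldsymbol z]:=\frac1m\sum_{j=1}^m\int\max\{qe_j,\ (qe_j)\circ\sigma_j\}\,dP.$$

The reflected risk depends only on the sample and the posterior. By the symmetry of $P$,

$$\hat R\ \le\ \tilde R\ =\ \hat R+\frac1{2m}\sum_{j=1}^m\int\big|qe_j-(qe_j)\circ\sigma_j\big|\,dP\ \le\ 2\hat R.\tag{3}$$

Thus $\tilde R$ is close to $\hat R$ if reversing $\alpha_j$ typically has little effect on the posterior density and on the prediction at $x_j$.

We write $H$ for entropy and $I$ for mutual information.

**Definition 4 (Deficiency).** For a random vector $U\in\{-1,+1\}^d$ and any random variable $Y$, the *deficiency* of $U$ given $Y$ is $\Delta(U\mid Y):=d\log2-H(U\mid Y)$.

Deficiency is non-negative and does not decrease under further conditioning. It obeys the chain rule $\Delta(U,U'\mid Y)=\Delta(U\mid Y)+\Delta(U'\mid U,Y)$.

## 3. Threshold Functions and Information

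In this section $C$ (a *column*) and $W$ (a *row*) are random variables with finite ranges and an arbitrary joint distribution. We let $W_1,W_2,\dots$ be conditionally independent given $C$, each with the conditional distribution of $W$. We write $W_{1:n}:=(W_1,\dots,W_n)$.

### 3.1. Nested Matrices and the Exclusive Or

**Definition 5 (Nested matrix).** A matrix $M(c,w)\in\{0,1\}$ is *nested* if for any two columns $c,c'$ either $M(c,\cdot)\le M(c',\cdot)$ or $M(c',\cdot)\le M(c,\cdot)$.

If $M(c,w)$ is a monotone function of a sum $F(c)+G(w)$, then $M$ is nested. In the application of the next lemma, $A$ will indicate a test error and $B$ a training error.

**Lemma 1 (Exclusive or).** *Let $M$ be nested, let $u$ and $v$ be functions with values in $\{-1,+1\}$, and put*

$$U:=u(C),\qquad A:=M(C,W)\,\mathbb I[u(C)\ne v(W)],\qquad B:=M(C,W)\,\mathbb I[u(C)=v(W)].$$

*Define*

$$p:=\mathbf P(A=1),\qquad\tilde p:=2\max_{s=\pm1}\mathbf P(B=1,U=s),$$

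$$\iota:=I(A;C)+I(B;C\mid U),\qquad\beta:=\sup_{n\ge1}\frac{\Delta(U\mid W_{1:n})}{n}.$$

*Then $\sqrt p\le\sqrt{\tilde p}+4\sqrt\iota+18\sqrt\beta$.*

*Proof.* The claim is trivial if $\beta>1/4$. Otherwise let $n\ge1$ be an integer with $n\beta\le1/4$. Given $W_{1:n}$, draw a conditionally independent copy $C'$ of $C$, and put $U':=u(C')$. With $\pi:=\mathbf P(U=1\mid W_{1:n})$, Pinsker's inequality (Appendix A.1) gives

$$\mathbf P(U\ne U')=\tfrac12-2\,\mathbf E\big(\pi-\tfrac12\big)^2\ge\tfrac12-\Delta(U\mid W_{1:n})\ge\tfrac14.$$

For a column $c$ define the frequencies

$$\bar A(c):=\frac1n\sum_{i=1}^nM(c,W_i)\,\mathbb I[u(c)\ne v(W_i)],\qquad\bar B(c):=\frac1n\sum_{i=1}^nM(c,W_i)\,\mathbb I[u(c)=v(W_i)].$$

If $u(c)\ne u(c')$, then $\bar A(c)$ and $\bar B(c')$ count over the same rows. If also $M(c,\cdot)\le M(c',\cdot)$, then $\bar A(c)\le\bar B(c')$. Since $M$ is nested, $U\ne U'$ implies that $\bar A(C)\le\bar B(C')$ or $\bar A(C')\le\bar B(C)$. These two events are equally likely, so

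$$\mathbf P\big(\bar A(C)\le\bar B(C')\big)\ge\tfrac18.\tag{4}$$

Both values of $U$ have positive probability, because $\Delta(U)\le\beta<\log2$. Put $p_s:=\mathbf P(B=1\mid U=s)$ and

$$\xi:=\sqrt p-\sqrt{\bar A(C)},\qquad\xi':=\sqrt{\bar B(C')}-\sqrt{p_{U'}}.$$

On the event in (4) we have $\sqrt p-\max_s\sqrt{p_s}\le\xi+\xi'$. Hence

$$\sqrt p-\max_s\sqrt{p_s}\le\sqrt8\,\big(\|\xi\|_2+\|\xi'\|_2\big).\tag{5}$$

Given $C$, the count $n\bar A(C)$ is binomial with success probability $p(C):=\mathbf P(A=1\mid C)$. By Appendix A.1,

$$\mathbf E\big(\sqrt p-\sqrt{p(C)}\big)^2\le\mathbf E\,\mathrm{kl}(p(C)\|p)=I(A;C),\qquad\mathbf E\Big(\sqrt{p(C)}-\sqrt{\bar A(C)}\Big)^2\le\frac1n.$$

Thus $\|\xi\|_2\le\sqrt{I(A;C)}+n^{-1/2}$. The pair $(C',W_{1:n})$ is distributed as $(C,W_{1:n})$, so the same argument gives $\|\xi'\|_2\le\sqrt{I(B;C\mid U)}+n^{-1/2}$.

The right-hand side of (5) is therefore at most $4\sqrt\iota+\sqrt{32/n}$. We take $n=\lfloor1/(4\beta)\rfloor\ge1/(8\beta)$, or let $n\to\infty$ if $\beta=0$, and obtain

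$$\sqrt p\le\max_s\sqrt{p_s}+4\sqrt\iota+16\sqrt\beta.$$

Finally, $\tilde p\ge2\mathbf P(U=s)\,p_s$ for both values of $s$. By Pinsker's inequality,

$$\sqrt{p_s}-\sqrt{\tilde p}\le|1-2\mathbf P(U=s)|\le\sqrt{2\Delta(U)}\le2\sqrt\beta.\qquad\square$$

### 3.2. A Maximal Inequality

We will apply Lemma 1 to many bits of the same column, and each bit may need a different number of rows. The next lemma shows that the information in one row pays for all of them.

**Lemma 2 (Maximal inequality).** *If $C=(U_1,\dots,U_d)\in\{-1,+1\}^d$, then*

$$\sum_{j=1}^d\ \sup_{n\ge1}\frac{\Delta(U_j\mid W_{1:n})}{n}\le\Delta(C\mid W).$$

*Proof.* Fix positive integers $n_1,\dots,n_d$ and number the bits so that $n_1\le\dots\le n_d=:n_{d+1}$. Put

$$F_j(n):=\Delta(U_j,\dots,U_d\mid U_{1:j-1},W_{1:n}),\qquad F_{d+1}:=0.$$

The increment

$$F_j(n+1)-F_j(n)=H(W_{n+1}\mid U_{1:j-1},W_{1:n})-H(W\mid C)$$

is non-increasing in $n$, because the rows are exchangeable given $U_{1:j-1}$. Since $F_j(0)\ge0$, the ratio $F_j(n)/n$ is non-increasing as well. Together with the chain rule this gives

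$$\frac{F_j(n_j)}{n_j}\ge\frac{\Delta(U_j\mid W_{1:n_j})}{n_j}+\frac{F_{j+1}(n_j)}{n_j}\ge\frac{\Delta(U_j\mid W_{1:n_j})}{n_j}+\frac{F_{j+1}(n_{j+1})}{n_{j+1}}.$$

Sum over $j$, use $F_1(n_1)/n_1\le F_1(1)=\Delta(C\mid W)$, and take the supremum over the $n_j$. $\square$

## 4. PAC-Bayesian Bounds for Dense Classifiers

Our bounds are stated in terms of the function

$$\Phi(r,\kappa):=\Big(r^3\,\kappa\,\log\frac{2e}{r}\Big)^{1/4},\qquad\Phi(0,\kappa):=0.$$

For $r\in(0,1]$ and $\kappa>0$ it is increasing in both arguments, and $\Phi(r,\kappa)/r$ is decreasing in $r$.

### 4.1. The Bound on Average

We first allow an arbitrary joint distribution of sample and parameter. The sample need not be IID under this distribution, which will let us condition on bad samples in Section 4.2. Prediction errors always refer to $\mathbf P_{\mathsf Z}$.

**Theorem 1 (Average bound).** *Let $P$ be sign-symmetric. Let $(\boldsymbol Z,\omega)$ have a distribution $\mu$ on $\mathcal Z^m\times\Omega$ with $D:=\mathrm{KL}(\mu\,\|\,\mathbf P_{\mathsf Z}^m\otimes P)<\infty$, and let $Q_{\boldsymbol Z}$ be the conditional distribution of $\omega$. Then $r:=\mathbf E\,R[Q_{\boldsymbol Z},\boldsymbol Z]$ and $\tilde r:=\mathbf E\,\tilde R[Q_{\boldsymbol Z},\boldsymbol Z]$ satisfy*

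$$r\le\tilde r+52\,\Phi\Big(r,\frac{D+1}{m}\Big).$$

*Proof.* We may assume $r>\tilde r$. Put $\kappa:=(D+1)/m$ and $\psi:=r\log(2e/r)$.

*Step 1: two bits per example.* Independently of $(\boldsymbol Z,\omega)$ and of each other, draw a ghost sample $\boldsymbol Z'\sim\mathbf P_{\mathsf Z}^m$, one more example $Z_*\sim\mathbf P_{\mathsf Z}$, and uniform signs $S\in\{-1,+1\}^m$. Let

$$(Z_j^+,Z_j^-):=\begin{cases}(Z_j,Z_j')&\text{if }S_j=+1,\\(Z_j',Z_j)&\text{if }S_j=-1.\end{cases}$$

Let $U_j$ be the sign of $\alpha_j$, chosen by an independent fair coin if $\alpha_j=0$, and put $V_j:=U_jS_j$. Let $\Gamma$ consist of the $m$ pairs $(Z_j^+,Z_j^-)$, the hyperparameter $\theta$ and the vector $|\boldsymbol\alpha|$ of absolute values. Then

$$f_{\omega,\boldsymbol Z}(x)=b_\theta(x)+\sum_{i=1}^m|\alpha_i|\Big(\frac{U_i+V_i}{2}\,k_\theta(Z_i^+,x)+\frac{U_i-V_i}{2}\,k_\theta(Z_i^-,x)\Big).\tag{6}$$

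Given $\Gamma$, this is an affine function of $(U,V)$.

If $\mu$ were $\mathbf P_{\mathsf Z}^m\otimes P$, then by sign symmetry $(U,S)$ would be uniform and independent of $\Gamma$. The data processing inequality and the chain rule for the KL divergence therefore give

$$\Delta(U,V\mid\Gamma)=\Delta(U,S\mid\Gamma)\le D.\tag{7}$$

Let $M_j$ indicate that $h_{\omega,\boldsymbol Z}$ misclassifies $Z_j^+$, and put

$$A_j:=M_j\,\mathbb I[U_j\ne V_j],\qquad B_j:=M_j\,\mathbb I[U_j=V_j].$$

Thus $A_j=1$ means that $S_j=-1$ and the ghost example $Z_j'$ is misclassified. Likewise $B_j=1$ means that $S_j=+1$ and the training example $Z_j$ is misclassified.

*Step 2: random blocks.* Fix an integer $L\ge1$. Draw labels $T_1,\dots,T_m$ uniformly from $\{1,\dots,L\}$, independently of each other and of everything else. Put

$$C_t:=(U_i:T_i=t),\qquad\Pi_t:=(\Gamma,T,C_1,\dots,C_{t-1}),$$

and abbreviate $C^j:=C_{T_j}$ and $\Pi^j:=\Pi_{T_j}$.

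Condition on $\Pi_t$. We take $C_t$ as the column and $(C_{t+1},\dots,C_L,V)$ as the row. By (6), each $M_j$ is a nested matrix. For each $j$ with $T_j=t$ we apply Lemma 1 with $u=U_j$ and $v=V_j$. The resulting quantities $p_j,\tilde p_j,\iota_j,\beta_j$ are functions of $\Pi^j$.

Write $\langle p\rangle:=\frac1m\sum_j\mathbf E\,p_j$, and similarly for the other three. Minkowski's inequality gives

$$\sqrt{\langle p\rangle}\le\sqrt{\langle\tilde p\rangle}+4\sqrt{\langle\iota\rangle}+18\sqrt{\langle\beta\rangle}.\tag{8}$$

Since $\mathbf E A_j=r/2$, we have $\langle p\rangle=r/2$. We now bound the three terms on the right.

*Step 3: $\langle\tilde p\rangle\le\tilde r/2$.* Let $s_j$ be the sign that attains the maximum in $\tilde p_j$. It is a function of $\Pi^j$, and $\mathbf E\,\tilde p_j=2\mathbf P(B_j=1,U_j=s_j)$.

Condition on $(\boldsymbol Z,\boldsymbol Z',S,T)$. Then $\omega$ has density $q=dQ_{\boldsymbol Z}/dP$. Both $s_j$ and $g_j:=\max\{qe_j,(qe_j)\circ\sigma_j\}$ are functions of $\theta$, $|\boldsymbol\alpha|$ and $(U_i)_{i\ne j}$. Under $P$ the bit $U_j$ is fair and independent of these variables. The conditional probability of $\{e_j=1,U_j=s_j\}$ is therefore

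$$\mathbf E_P\big[qe_j\,\mathbb I[U_j=s_j]\big]\le\mathbf E_P\big[g_j\,\mathbb I[U_j=s_j]\big]=\tfrac12\int g_j\,dP.$$

Now $B_j=e_j\,\mathbb I[S_j=+1]$, and $S_j$ is independent of $\boldsymbol Z$. Hence $\mathbf E\,\tilde p_j\le\frac12\mathbf E\int g_j\,dP$, and averaging over $j$ proves the claim.

*Step 4: $\langle\beta\rangle\le L\kappa$.* Fix $T$ and $t$. Lemma 2, applied conditionally on $\Pi_t$, and then the chain rule and (7) give

$$\mathbf E\sum_{j:\,T_j=t}\beta_j\le\Delta\big(C_t\mid\Gamma,(C_{t'})_{t'\ne t},V\big)\le\Delta(U,V\mid\Gamma)\le D.$$

Summing over the $L$ blocks proves the claim.

*Step 5: $\langle\iota\rangle\le\kappa+\psi/L$.* By the chain rule,

$$\mathbf E\,\iota_j=I(A_j;U_j\mid\Pi^j)+I(A_j;C^j\mid U_j,\Pi^j)+I(B_j;C^j\mid U_j,\Pi^j).\tag{9}$$

We begin with the last two terms. Let $N$ be $A_j$ or $B_j$, fix all labels except $T_j$, and let $C_t^\circ:=(U_i:i\ne j,\ T_i=t)$. Averaging the corresponding term over $T_j$ gives

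$$\frac1L\sum_{t=1}^LI(N;C_t^\circ\mid\Gamma,U_j,C_1^\circ,\dots,C_{t-1}^\circ)\le\frac{H(N)}{L}.$$

We have $\mathbf EA_j=r/2$ and, by (3), $\frac1m\sum_j\mathbf EB_j\le\tilde r/2\le r/2$. The binary entropy function is concave, increasing on $[0,\frac12]$, and at most $x\log(e/x)$ at $x$. So the last two terms of (9) together contribute at most $\psi/L$ to $\langle\iota\rangle$.

For the first term, fix $T$ and let $U^{<j}:=(U_i:T_i<T_j)$. Put $\Lambda:=(\boldsymbol Z,\boldsymbol Z',Z_*,S,\theta,|\boldsymbol\alpha|)$. Let $G_j$ and $G_*$ indicate that $h_{\omega,\boldsymbol Z}$ misclassifies $Z_j'$ and $Z_*$, respectively. Both $A_j$ and $\Gamma$ are functions of $(G_j,\Lambda)$, so

$$I(A_j;U_j\mid\Pi^j)\le\Delta(U_j\mid A_j,\Pi^j)\le\Delta(U_j\mid G_j,\Lambda,U^{<j})=\Delta(U_j\mid G_*,\Lambda,U^{<j}).$$

To see the equality, exchange $Z_j'$ and $Z_*$. This preserves the joint distribution, leaves $U$ unchanged, permutes the entries of $\Lambda$, and turns $G_j$ into $G_*$.

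The last expression involves the same bit $G_*$ for every $j$. We can therefore apply the chain rule, with the indices ordered by their labels, and obtain

$$\sum_{j=1}^mI(A_j;U_j\mid\Pi^j)\le\Delta(U\mid G_*,\Lambda)\le\Delta(U\mid\Lambda)+\log2.$$

The variable $\Lambda$ is equivalent to $(S,\Gamma,Z_*)$, and $Z_*$ is independent of $(U,S,\Gamma)$. Hence $\Delta(U\mid\Lambda)=\Delta(U\mid S,\Gamma)\le D$ by (7). So the first term of (9) contributes at most $\kappa$ to $\langle\iota\rangle$.

*Step 6: the number of blocks.* Substituting the three bounds into (8) gives

$$\sqrt r-\sqrt{\tilde r}\le\sqrt2\,\Big(4\sqrt\kappa+4\sqrt{\psi/L}+18\sqrt{L\kappa}\Big).$$

For $L:=\lceil\frac29\sqrt{\psi/\kappa}\,\rceil$ the right-hand side is at most $24(\psi\kappa)^{1/4}+32\sqrt\kappa$. We claim that

$$\sqrt r-\sqrt{\tilde r}\le26\,(\psi\kappa)^{1/4}.\tag{10}$$

This is trivial if $\sqrt r\le24(\psi\kappa)^{1/4}$. Otherwise $r\le\psi$ gives $\sqrt\kappa\le\sqrt{\psi\kappa/r}\le(\psi\kappa)^{1/4}/24$, and (10) follows again. Multiplying (10) by $\sqrt r+\sqrt{\tilde r}\le2\sqrt r$ completes the proof. $\square$

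### 4.2. The Uniform Bound

**Theorem 2 (PAC-Bayesian bound for dense classifiers).** *Consider any kernels and offsets, any measure $\mathbf P_{\mathsf Z}$, any $m\in\mathbb N$, any sign-symmetric prior $P$ and any $\delta\in(0,1]$. Put*

$$\kappa(Q):=\frac{\mathrm{KL}(Q\|P)+2\log m+\log(1/\delta)+2}{m}.$$

*With probability at least $1-\delta$ over the training sample $\boldsymbol z$, every posterior $Q$ with $\mathrm{KL}(Q\|P)<\infty$ satisfies*

$$R[Q,\boldsymbol z]\le\tilde R[Q,\boldsymbol z]+53\,\Phi\big(R[Q,\boldsymbol z],\kappa(Q)\big).\tag{11}$$

*Proof.* If a pair $(\boldsymbol z,Q)$ violates (11), then $R[Q,\boldsymbol z]>53^4\kappa(Q)$. Its *type*

$$(i,l):=\big(\lceil mR[Q,\boldsymbol z]\rceil,\ \lfloor\mathrm{KL}(Q\|P)\rfloor\big)$$

therefore satisfies $53\le i\le m$ and $0\le l<m$.

Suppose that the samples admitting a violation have probability greater than $\delta$. Then for some type $(i,l)$ the set $\mathcal G$ of samples admitting a violation of that type has probability greater than $\delta/m^2$. Select such a posterior $Q_{\boldsymbol z}$ measurably for $\boldsymbol z\in\mathcal G$ (Appendix A.2).

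Let $\mu$ draw $\boldsymbol Z$ from $\mathbf P_{\mathsf Z}^m$ conditioned on $\mathcal G$, and then draw $\omega$ from $Q_{\boldsymbol Z}$. In the notation of Theorem 1,

$$D=\log\frac1{\mathbf P_{\mathsf Z}^m(\mathcal G)}+\mathbf E\,\mathrm{KL}(Q_{\boldsymbol Z}\|P)\le\log\frac{m^2}{\delta}+l+1.$$

With $\kappa_0:=(l+\log(m^2/\delta)+2)/m$ we thus have $(D+1)/m\le\kappa_0\le\kappa(Q_{\boldsymbol z})$ for all $\boldsymbol z\in\mathcal G$. Averaging the violations and applying Theorem 1 gives

$$53\,\Phi\Big(\frac{i-1}m,\kappa_0\Big)<r-\tilde r\le52\,\Phi\Big(\frac im,\kappa_0\Big)\le\frac{52\,i}{i-1}\,\Phi\Big(\frac{i-1}m,\kappa_0\Big).$$

This is impossible for $i\ge53$. $\square$

**Corollary 1 (Explicit form).** *There is an absolute constant $c$ such that, on the event of Theorem 2, all $Q$ with $\kappa:=\kappa(Q)\le1$ and all $\tau\in(0,1]$ satisfy*

$$R[Q,\boldsymbol z]\le\Big(1+\frac\tau2\Big)\tilde R[Q,\boldsymbol z]+\frac{c\,\kappa}{\tau^3}\log\frac{2e}\kappa\le(2+\tau)\,\hat R[Q,\boldsymbol z]+\frac{c\,\kappa}{\tau^3}\log\frac{2e}\kappa.$$

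*Proof.* We may assume $R>\kappa$. Then $\Phi(R,\kappa)\le R^{3/4}y^{1/4}$ with $y:=\kappa\log(2e/\kappa)$. By the inequality of arithmetic and geometric means, $53R^{3/4}y^{1/4}\le\tau R/4+c'\tau^{-3}y$ for an absolute constant $c'$. Insert this into (11), and use $(1-\tau/4)^{-1}\le1+\tau/2$ and (3). $\square$

Taking for $Q$ the prior conditioned on a set gives the dense counterpart of (1).

**Corollary 2 (Subset bound).** *On the event of Theorem 2, let $A\subseteq\Omega$ be any measurable set of parameters without training errors such that*

$$\kappa:=\frac{\log(1/P(A))+2\log m+\log(1/\delta)+2}{m}\le1.$$

*Then the average prediction error over $A$ is at most $c\,\kappa\log(2e/\kappa)$, whatever the number of non-zero coefficients.*

### 4.3. Examples

**Example 1 (Evidence of Bayesian kernel models).** Let $\lambda:\mathbb R\to[0,1]$ be a likelihood with $\lambda(t)\le\frac12$ for $t\le0$, such as the logistic or probit likelihood. The evidence is

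$$\mathcal E(\boldsymbol z):=\int\prod_{j=1}^m\lambda\big(y_jf_{\omega,\boldsymbol z}(x_j)\big)\,dP.$$

Every training error costs at least $\log2$ in log-likelihood. The Bayesian posterior $Q$ therefore satisfies $\mathrm{KL}(Q\|P)+m\hat R[Q,\boldsymbol z]\log2\le\log(1/\mathcal E(\boldsymbol z))$. Corollary 1 gives

$$R[Q,\boldsymbol z]=O\Big(\varepsilon\log\frac{2e}\varepsilon\Big)\qquad\text{whenever}\qquad\varepsilon:=\frac{\log(1/\mathcal E(\boldsymbol z))+2\log m+\log(1/\delta)+2}{m}\le1.$$

A large evidence thus guarantees a small prediction error even if a basis function is placed at every training input. This covers the hierarchical model of the relevance vector machine (Tipping, 2001), provided its hyperparameters are integrated against a proper hyperprior.

Now suppose that $\theta$ is fixed, $P$ is Gaussian and $\lambda$ is log-concave. Then $Q$ is log-concave. Whenever the classifier at the mean of $Q$ errs on an example, so does a fraction of at least $1/e$ of $Q$ (Appendix A.3). This single classifier, which is in general dense, has prediction error at most $e\,R[Q,\boldsymbol z]$.

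**Example 2 (The sample second moment as a prior covariance).** Consider linear classifiers $\operatorname{sign}\langle\mathbf w,\phi(x)\rangle$ in a separable Hilbert space $\mathcal K$. Fix $\mathbf w_0\in\mathcal K$ and a map $g:\mathcal Z\to\mathcal K$, for instance a multiple of the feature vector or of a loss gradient at $\mathbf w_0$. The data-dependent Gaussian

$$P_{\boldsymbol z}:=\mathcal N\Big(\mathbf w_0,\ \sum_{i=1}^mg(z_i)\otimes g(z_i)\Big)$$

is the image of the standard Gaussian under $\boldsymbol\alpha\mapsto\mathbf w_0+\sum_i\alpha_ig(z_i)$. This fits Definition 1 with $b(x)=\langle\mathbf w_0,\phi(x)\rangle$ and $k(z,x)=\langle g(z),\phi(x)\rangle$.

A posterior $Q\ll P_{\boldsymbol z}$ lifts to the coefficients by composing its density with this map. The lift preserves $R$, $\hat R$ and the KL divergence. Hence (2) holds with $\mathrm{KL}(Q\|P_{\boldsymbol z})$ in place of $\mathrm{KL}(Q\|P)$, in any dimension and without moment assumptions. In infinite dimension the measures $P_{\boldsymbol z}$ of neighboring samples are typically mutually singular, so they are not differentially private.

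## 5. Lower Bounds

We now show that the symmetry, the factor 2 and an unbounded factor on $\kappa$ are all necessary. Throughout, inputs are uniform on $[0,1]$, all labels are $+1$, there is no hyperparameter, and the kernels ignore the labels.

### 5.1. The Symmetry and the Factor Two

**Theorem 3 (Necessity of symmetry and of the factor two).** *Let $b=0$.*

1. *Suppose $P$ gives probability at least $\frac12$ to the open positive orthant. Then there are a kernel and a posterior with $\mathrm{KL}(Q\|P)\le\log3$ such that almost surely $\hat R[Q,\boldsymbol z]=0$ and $R[Q,\boldsymbol z]=1$.*
2. *Suppose $P$ is sign-symmetric and all coefficients are almost surely non-zero. Then for each $\rho\in(0,1]$ there are a kernel and a posterior with $\mathrm{KL}(Q\|P)\le\log5$ such that almost surely*

$$R[Q,\boldsymbol z]=\rho,\qquad\hat R[Q,\boldsymbol z]\le\Big(\frac12+\frac1m\Big)\frac{|\{j:x_j\le\rho\}|}{m}.$$

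*Proof.* For $\eta>0$ let $k(x',x):=\mathbb I[x=x']-\eta$ if $x\le\rho$, and $k(x',x):=1$ otherwise. Put

$$F_\eta:=\Big\{\boldsymbol\alpha:\ 0<\eta\sum_i\alpha_i<\min_i|\alpha_i|\Big\}.$$

The training inputs are almost surely distinct. Every $\boldsymbol\alpha\in F_\eta$ then has prediction error $\rho$, and it misclassifies $z_j$ exactly when $x_j\le\rho$ and $\alpha_j<0$. As $\eta\downarrow0$, the set $F_\eta$ increases to the set $F$ of vectors with positive sum and no zero entry.

For the first claim take $\rho=1$, and condition $P$ on the intersection of $F_\eta$ with the positive orthant. This set has probability at least $\frac13$ for small $\eta$.

For the second claim, $\sigma_1$ maps $\{\sum_i\alpha_i=0\}$ into its complement up to a null set. So this set has probability at most $\frac12$, and $P(F)\ge\frac14$ by symmetry. Moreover $\sigma_j$ maps $F\cap\{\alpha_j<0\}$ into $F\cap\{\alpha_j>0\}$, so $P(\alpha_j<0\mid F)\le\frac12$. For small $\eta$ we thus have $P(F_\eta)\ge\frac15$ and $P(\alpha_j<0\mid F_\eta)\le\frac12+\frac1m$ for all $j$. Take $Q:=P(\cdot\mid F_\eta)$. $\square$

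The first claim applies to the uniform distribution on $\pm(1,\dots,1)$, so invariance under a global change of sign is not enough. In the second claim, $\kappa(Q)\to0$ and $\hat R\le\rho/2+o(1)$ in probability as $m\to\infty$. The factor 2 is therefore optimal for every fully dense sign-symmetric prior and at every level of risk.

### 5.2. The Logarithm

For $d\le m/2$ the bound (1) is $O(\kappa)$. For dense classifiers this rate is false.

**Theorem 4 (Necessity of the logarithm).** *Let $P$ be uniform on $\{-1,+1\}^m$ and let $\delta=\frac12$. Fix an integer $\ell\ge1$ and put $\kappa_\ell:=5\cdot2^{-\ell}/(\ell+1)!$. For all sufficiently large $m$ there are a kernel and a constant offset such that, with probability at least $\frac23$, some posterior of the form $Q=P(\cdot\mid A)$ satisfies*

$$\hat R[Q,\boldsymbol z]=0,\qquad\kappa(Q)\le\kappa_\ell,\qquad R[Q,\boldsymbol z]\ge\frac{\ell+1}{15}\,\kappa_\ell.$$

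*Proof.* Divide $[0,1]$ into $m$ cells of equal length, and put

$$b:=2\ell-\tfrac12,\qquad k(x',x):=\mathbb I[x=x']-2\,\mathbb I[x\text{ and }x'\text{ lie in the same cell}].$$

Let $A$ be the set of sign vectors for which no cell contains more than $\ell$ training inputs with positive coefficient.

Consider a cell with $n_+\le\ell$ positive and $n_-$ negative coefficients. At a training input $x_j$ in this cell,

$$f(x_j)=2\ell-\tfrac12-2(n_+-n_-)+\alpha_j.$$

This is at least $\frac12$, because either $\alpha_j=1$ or $n_-\ge1$. Hence $\hat R[Q,\boldsymbol z]=0$.

If $n_+=\ell$ and $n_-=0$, then $f=-\frac12$ at all other points of the cell. In a cell with exactly $\ell$ training inputs the signs are unconstrained under $Q$, so this happens with probability $2^{-\ell}$. The fraction of such cells has mean tending to $1/(e\,\ell!)$. Its variance is $O(1/m)$, since moving one input changes it by at most $2/m$. With probability tending to one we therefore have

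$$R[Q,\boldsymbol z]\ge\frac{2^{-\ell}}{3\,\ell!}=\frac{\ell+1}{15}\,\kappa_\ell.$$

Let $N$ be the number of sets of $\ell+1$ training inputs that lie in a common cell. The set $A$ is the intersection of $N$ decreasing events, each of probability $1-2^{-\ell-1}$. Harris' inequality (Appendix A.3) gives

$$\mathrm{KL}(Q\|P)\le-N\log(1-2^{-\ell-1})\le2^{-\ell}N.$$

We have $\mathbf EN=\binom m{\ell+1}m^{-\ell}\le m/(\ell+1)!$. By Markov's inequality, $\mathrm{KL}(Q\|P)\le\frac45m\kappa_\ell$ with probability at least $\frac34$. The remaining terms of $\kappa(Q)$ tend to zero as $m\to\infty$, which completes the proof. $\square$

Since $\ell\sim\log(1/\kappa_\ell)/\log\log(1/\kappa_\ell)$, the rate in Corollary 2 is optimal up to a factor $\log\log(1/\kappa)$.

## 6. Conclusions

A PAC-Bayesian bound for kernel expansions does not need examples that are left out of the expansion. It is enough that the prior is indifferent to the sign of each coefficient. Reversing a coefficient moves the expansion in the opposite direction, so an example can hide its own error for only one of the two signs. This accounts for the factor two. The main content of Theorem 2 is that a posterior cannot defeat this mechanism by coordinating the coefficients unless it pays in KL divergence.

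Our result identifies what controls the prediction error, but it is not yet a practical certificate: the constant in Theorem 2 is too large to give useful values at ordinary sample sizes. We also do not know whether the exponent $\frac14$ in $\Phi$ can be raised to $\frac12$, or on which side the iterated logarithm between Corollary 2 and Theorem 4 should be closed.

## Appendix A. Basic Results

### A.1. Elementary Inequalities

Let $\mathrm{kl}(x\|y)$ be the KL divergence between Bernoulli distributions with means $x$ and $y$. Pinsker's inequality and the comparison with the Hellinger distance give

$$\mathrm{kl}(x\|y)\ge2(x-y)^2,\qquad\mathrm{kl}(x\|y)\ge(\sqrt x-\sqrt y)^2.$$

For a single bit, $\Delta(U\mid Y)=\mathbf E\,\mathrm{kl}(\mathbf P(U=1\mid Y)\,\|\,\frac12)$.

If $n\bar X$ is binomial with parameters $n$ and $p>0$, then $\mathbf E(\sqrt{\bar X}-\sqrt p)^2\le\mathbf E(\bar X-p)^2/p\le1/n$. For $p=0$ the left-hand side vanishes.

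### A.2. Measurable Selection

The projection of a Borel subset of a product of standard Borel spaces is universally measurable, and it admits a universally measurable selector (Jankov–von Neumann theorem; see Kechris, 1995).

This applies in the proof of Theorem 2 because $R$, $\mathrm{KL}$ and $\tilde R$ are Borel functions of $(\boldsymbol z,Q)$. For $\tilde R$, note that its $j$th integral is the supremum of $\int_Fe_j\,dQ+\int_{\sigma_j(\Omega\setminus F)}e_j\,dQ$ over the sets $F$ of a countable generating algebra.

### A.3. Halfspaces and Monotone Events

A log-concave probability measure gives mass at least $1/e$ to every closed halfspace that contains its mean (Lovász and Vempala, 2007).

Under a product measure on $\{-1,+1\}^m$, the probability of an intersection of decreasing events is at least the product of their probabilities (Harris, 1960).
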